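# A short proof of weak convergence for rank-based estimators of fully nonparametric transformation models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the model $\Lambda(Y)=m(X)+\varepsilon$, in which the increasing transformation $\Lambda$ and the regression function $m$ are unknown and $\varepsilon$ is independent of $X$. Colling and Van Keilegom (2019) estimate the transformation by kernel smoothing of the normalized ranks of the responses. Their main theorem says that the least squares version of this estimator has a Gaussian process limit at rate $\sqrt n$ on compact interior intervals. We give a short and self-contained proof under the smoothness, kernel and bandwidth conditions used in their argument. The ranks are treated as a time change, and an exact identity reduces the estimator to weighted averages of one estimated conditional distribution function. The results for the smoothed least absolute deviation estimator and for the original response scale follow in a few lines. We also show that the part of the stated covariance formula that accounts for the ranks needs a correction. The correct contribution is a single term, which cancels on the original scale.

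*Keywords:* Empirical processes, Influence function, Kernel smoothing, Nonparametric transformation, Ranks.

## 1. Introduction

A regression model with additive and independent errors often fits only after the response has been transformed. In Box and Cox (1964), both the transformation and the regression function are parametric. Linton et al. (2008) let the regression function be nonparametric, whereas Horowitz (1996) does so for the transformation. This paper concerns the model

$$\Lambda(Y)=m(X)+\varepsilon, \tag{1.1}$$

in which neither function is parametric. Here $\Lambda$ is strictly increasing, $X$ has a density $f_X$ with compact support $\chi\subset\mathbb R^d$, and $\varepsilon$ is centered and independent of $X$.

Chiappori et al. (2015), following an idea of Horowitz (1996), estimate $\Lambda$ by integrating a ratio of derivatives of the conditional distribution function of $Y$ given $X$. Colling and Van Keilegom (2019), henceforth CVK, first replace the responses by normalized ranks, which makes the theory harder. They linearize their estimator in five kernel estimators, rely on seven supplementary propositions, and then verify the Donsker property for ten classes of functions. We know of no other proof of their theorem. Kloodt et al. (2019) obtain the expansion of this estimator by reference to those propositions. Kloodt (2020) uses a similar five-term linearization, without ranks, in a heteroscedastic model.

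We prove the main theorem of CVK (their Theorem 5.1) from four short lemmas, and deduce their Theorem 5.2 and Corollary 5.1. Beyond elementary facts, we use only Bernstein's inequality and the textbook bracketing central limit theorem, once each. The conditions on the kernel, the weight function and the bandwidths are those of CVK. Section 5.1 lists them, together with the conventions that are implicit in the original argument.

Our statement differs from the original in one respect. The influence function in formula (5.3) of CVK has six terms, of which the last three account for the ranks. We recover the first three, but find a different contribution from the ranks. Section 6 proves that the two covariance functions differ, so the formula as stated there cannot hold. Numbers of results and formulas in CVK refer to the authors' manuscript, and our description of its supplement is based on the main text.

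Several ingredients are borrowed. Linearizing a kernel estimator with an $o_P(n^{-1/4})$ error and then averaging is standard; see Newey (1994), Horowitz (1996) and Chiappori et al. (2015). The integration by parts in the covariate and the comparison of the two losses appear in CVK. Writing ranks through empirical quantiles is usual for copulas (Fermanian et al., 2004; Omelka et al., 2009), and the inversion step goes back to Vervaat (1972). Moving a kernel from the empirical measure onto the test function is the method of smoothed empirical processes (van der Vaart, 1994; Giné and Nickl, 2008). Our contribution is to combine these devices with the identity (3.3) below.

Section 2 describes the idea of the proof. Section 3 derives the identities behind identification, and Section 4 defines the estimators. The assumptions and results are in Section 5, the comparison with the original formula is in Section 6, and the proofs are in Section 7.

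## 2. Main idea of the proof

As in CVK, we normalize by $\Lambda(0)=0$ and $\Lambda(1)=1$, where $0$ and $1$ are interior points of the support $\mathcal Y$ of $Y$. With $F_Y$ the distribution function of $Y$, put

$$c=F_Y(1)-F_Y(0),\qquad T(y)=\frac{F_Y(y)-F_Y(0)}{c},\qquad U=T(Y),\qquad \Gamma=\Lambda\circ T^{-1}.$$

Then $U$ is uniform, with density $c$, on an interval $\mathcal U=[\underline u,\bar u]$. Moreover, $\Gamma(U)=m(X)+\varepsilon$, $\Gamma(0)=0$ and $\Gamma(1)=1$.

The proof rests on two observations. First, the conditional distribution function $\varphi(u,x)=P(U\le u\mid X=x)$ depends on $(u,x)$ only through $\Gamma(u)-m(x)$. As a result, the linearized error of the ratio of derivatives is an exact derivative along the level curves of $\Gamma(u)-m(x)$. After integration, no derivative of an estimator remains in the leading term.

Second, a normalized rank is at most $w$ exactly when the corresponding $U_i$ is at most an empirical quantile $\sigma_n(w)$. Using ranks thus amounts to evaluating an average of independent terms at a slightly shifted argument. We never have to expand a kernel around the unobserved $U_i$.

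## 3. Identification of $\Gamma(\cdot)$

We work under the assumptions of Section 5.1, near the set $\mathcal U_0\times\chi_0$ introduced there. We write $\partial_u$ and $\partial_1$ for the derivatives in $u$ and $x_1$, and also $\varphi_u=\partial_u\varphi$, $\varphi_1=\partial_1\varphi$. Let $F_\varepsilon$ and $f_\varepsilon$ be the distribution function and the density of $\varepsilon$.

By independence, $\varphi(u,x)=F_\varepsilon(\Gamma(u)-m(x))$. Since $F_\varepsilon$ is locally Lipschitz, the assumption $\varphi_1\ne0$ forces $\partial_1m\neq0$, and $F_\varepsilon$ then inherits differentiability from $\varphi$ at the points concerned. Set

$$e(u,x)=f_\varepsilon(\Gamma(u)-m(x)),\qquad \kappa(x)=-1/\partial_1m(x).$$

The chain rule gives

$$\varphi_u=\Gamma'e,\qquad \kappa\varphi_1=e,\qquad s:=\varphi_u/\varphi_1=\Gamma'\kappa. \tag{3.1}$$

Hence

$$S(u,x):=\int_0^us(w,x)\,dw=\Gamma(u)\kappa(x), \tag{3.2}$$

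and $\Gamma(u)=S(u,x)/S(1,x)$. This is the identification formula of Chiappori et al. (2015).

The functions $\kappa=S(1,\cdot)$ and $e=\kappa\varphi_1$ are as smooth as the first derivatives of $\varphi$, and they are bounded away from zero. The operator $D=\partial_u-s\,\partial_1$ satisfies

$$D\varphi=0\qquad\text{and}\qquad De=0. \tag{3.3}$$

The first equation is the definition of $s$. For the second, (3.1) gives $\partial_ue=\kappa\,\partial_1\varphi_u=\kappa\Gamma'\partial_1e$.

## 4. Definitions of the estimators

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, and let $U_i=T(Y_i)$. Define $\hat c$ and $\widehat T$ like $c$ and $T$, with the empirical distribution function in place of $F_Y$. The normalized ranks are $\widehat U_i=\widehat T(Y_i)$.

For a kernel $K$, put $\mathcal K(u)=\int_{-\infty}^uK$ and $\mathbf K_h(x)=h^{-d}\prod_{l=1}^dK(x_l/h)$. With bandwidths $h_u$ and $h_x$, define

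$$\widehat p(u,x)=\frac1n\sum_{i=1}^n\mathcal K\Big(\frac{u-\widehat U_i}{h_u}\Big)\mathbf K_{h_x}(X_i-x),\qquad \widehat f_X(x)=\frac1n\sum_{i=1}^n\mathbf K_{h_x}(X_i-x).$$

These estimate $p=\varphi f_X$ and $f_X$. Next, let

$$\widehat\varphi=\frac{\widehat p}{\widehat f_X},\qquad \widehat S(u,x)=\int_0^u\frac{\widehat\varphi_u(w,x)}{\widehat\varphi_1(w,x)}\,dw,\qquad \widehat\lambda(u,x)=\frac{\widehat S(u,x)}{\widehat S(1,x)}.$$

Given a weight function $v$, a distribution function $L$ and a bandwidth $b$, the two estimators of CVK are

$$\widehat\Gamma_{LS}(u)=\int v(x)\widehat\lambda(u,x)\,dx,\qquad \widehat\Gamma_{LAD,b}(u)\in\arg\min_{q\in\mathbb R}\int v(x)\,\ell\Big(\frac{\widehat\lambda(u,x)-q}{b}\Big)dx,$$

where $\ell(z)=z\{2L(z)-1\}$.

## 5. Asymptotic results

### 5.1. Notations and assumptions

Let $\mathcal U_0$ be a compact interval in the interior of $\mathcal U$ that contains $0$ and $1$, and let $\chi_0$ be the support of $v$. We keep the numbering of CVK, but write $k$ for the order of the kernel.

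- **(A1)** The error is independent of $X$ and has a density that is continuous on its support. The set $\mathcal Y$ is an interval.
- **(A2)** $\Gamma$ is strictly increasing, and is of class $C^2$ on $\mathcal U_0$.
- **(A3)** $m$ is of class $C^1$.
- **(A4)** $\mathcal A_1=\{x\in\chi:\varphi_1(u,x)\ne0\text{ for all }u\in\mathcal U_0\}$ is not empty.
- **(A5)** $K$ is symmetric, of class $C^k$, supported on $[-1,1]$ and zero at $\pm1$. It integrates to one and its moments of orders $1,\dots,k-1$ vanish. Both $K$ and $K'$ have bounded variation.
- **(A6)** $\sqrt n\max(h_x,h_u)^k\to0$ and $\sqrt n\,h_x^d\min(h_x,h_u)^2/\log n\to\infty$.
- **(A7)** $p$ and $f_X$ are of class $C^k$ on $\mathcal U_0\times\chi_0$ and $\chi_0$, respectively.
- **(A8)** $f_X$, $|\varphi_1|$ and $|S(1,\cdot)|$ are bounded away from zero on $\mathcal U_0\times\chi_0$.
- **(A9)** $\chi_0\subseteq\mathcal A_1$ is compact with nonempty interior. The function $v$ is continuous, integrates to one and vanishes on the boundary of $\chi_0$. Its restriction to $\chi_0$ is of class $C^k$.
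- **(A10)** $L$ has two bounded continuous derivatives, $L(0)=1/2$ and $L'(0)>0$. Moreover, $nb^4\to\infty$ and $b\sqrt n\,h_x^d\min(h_x,h_u)^2/\log n\to\infty$.

CVK phrase (A7) in terms of $k+2$ derivatives of the density of $(Y,X)$. They use it through the property, recorded just after their list, that $p$, $f_X$ and their derivatives in $u$ and $x_1$ are of class $C^k$. We assume this property directly, and only for $p$ and $f_X$.

We have also made explicit three conventions on which the original argument relies. The set $\mathcal U_0$ contains the ranges of integration in $S(u,x)$ and $S(1,x)$. Smoothness in (A2) and (A7) means smoothness on a neighborhood of the compact set, as kernel bias expansions require. Finally, $L'(0)>0$; CVK divide by this number. We do not require $v$ to be differentiable across the boundary of $\chi_0$.

Write $P$ for the law of $(U,X)$ and $\mathbb P_n$ for the empirical measure of the $(U_i,X_i)$. Let $\dot v=\partial_1(v\kappa)$ in the interior of $\chi_0$, and $\dot v=0$ elsewhere. Define the following functions of $(U,X)$:

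$$\begin{aligned}
W(u)&=\frac{1_{\{U\le u\}}-\varphi(u,X)}{e(u,X)f_X(X)}\ \text{ if }X\in\chi_0,\qquad W(u)=0\ \text{ otherwise},\\
\psi(u)&=v(X)\{W(u)-W(0)\}+\dot v(X)\int_0^uW(w)\Gamma'(w)\,dw,\\
\zeta(u)&=c^{-1}\big(1_{\{U\le u\}}-1_{\{U\le0\}}-u\,1_{\{0<U\le1\}}\big).
\end{aligned}$$

They are bounded and centered. Note that $E[W(u)\mid X]=0$ and $\zeta(0)=\zeta(1)=0$.

### 5.2. Main theorems

**Theorem 5.1.** *Assume (A1)–(A9), and let*

$$\delta(u)=\psi(u)-\Gamma(u)\psi(1)-\Gamma'(u)\zeta(u). \tag{5.1}$$

*Then $\widehat\Gamma_{LS}(u)-\Gamma(u)=\mathbb P_n\delta(u)+o_P(n^{-1/2})$ uniformly in $u\in\mathcal U_0$. The process $\sqrt n(\widehat\Gamma_{LS}-\Gamma)$ converges weakly in $\ell^\infty(\mathcal U_0)$ to a centered Gaussian process with continuous paths and covariance $E[\delta(u_1)\delta(u_2)]$.*

**Theorem 5.2.** *Assume (A1)–(A10). For any choice of minimizers, $\widehat\Gamma_{LAD,b}-\widehat\Gamma_{LS}=o_P(n^{-1/2})$ uniformly on $\mathcal U_0$. The conclusions of Theorem 5.1 therefore hold for $\widehat\Gamma_{LAD,b}$ too.*

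**Corollary 5.1.** *Assume (A1)–(A10), and let $\widehat\Gamma$ be either estimator. Then $\sqrt n(\widehat\Gamma\circ\widehat T-\Lambda)$ converges weakly in $\ell^\infty(T^{-1}(\mathcal U_0))$ to a centered Gaussian process with covariance $E[\phi(y_1)\phi(y_2)]$, where*

$$\phi(y)=\delta(T(y))+\Gamma'(T(y))\zeta(T(y))=\psi(T(y))-\Lambda(y)\psi(1).$$

**Remark 5.1.** The ranks enter (5.1) only through $-\Gamma'\zeta$. This term cancels when $\widehat\Gamma$ is composed with $\widehat T$ to estimate $\Lambda$.

## 6. Comparison with the original covariance formula

This section is not used in the proofs. Formula (5.3) of CVK is a sum of six terms, each linear in a weight $\widetilde v$. By (3.2), the two weights to which they apply it are $v/\kappa$ and $\Gamma(u)v/\kappa$. Their influence function is therefore

$$\delta^*(u)=\psi^*(u)-\Gamma(u)\psi^*(1),$$

where $\psi^*(u)$ is the six-term sum for $\widetilde v=v/\kappa$. We read their integral $\int_{\max(0,U)}^u$ as $\int_0^u1_{\{U\le w\}}$, as they do in their proof.

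**Proposition 6.1.** *Assume (A1)–(A9). The first three terms of $\psi^*$ add up to $\psi$. The covariance functions of $\delta^*$ and $\delta$ are different.*

*Proof.* Put $B=vs/e$ and $J=v/(ef_X)$. By (3.1), the five coefficients defined in Section 5.1 of CVK satisfy

$$\widetilde vD_{p,0}=\frac{B\,\partial_1f_X}{f_X^2},\qquad \widetilde vD_{p,1}=-\frac B{f_X},\qquad \widetilde vD_{p,u}=J,\qquad D_{f,j}=-\varphi D_{p,j}\quad(j=0,1).$$

Their first three terms thus add up to

$$\frac1{f_X(X)}\int_0^u\big\{1_{\{U\le w\}}\partial_1B-\partial_1(B\varphi)\big\}(w,X)\,dw+\big(1_{\{U\le u\}}-1_{\{U\le0\}}\big)J(U,X).$$

By (3.3), we have $\partial_1B=\Gamma'\dot v/e+v\,\partial_u(1/e)$ and $\partial_1(B\varphi)=\Gamma'\dot v\varphi/e+v\,\partial_u(\varphi/e)$. Substituting and integrating the $u$-derivatives gives $\psi(u)$.

Their fourth term is the integral over $[0,u]$ of a bounded function. The fifth and sixth are bounded random variables times deterministic $C^1$ functions of $u$. All three are Lipschitz in $u$ with a nonrandom constant, whereas $\zeta(u)$ jumps at $u=U$. So, for $0<u<u+t<1$ and $H=1_{\{u<U\le u+t\}}$,

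$$\begin{aligned}
\delta^*(u+t)-\delta^*(u)&=J(u,X)H+O(t),\\
\delta(u+t)-\delta(u)&=\{J(u,X)-\Gamma'(u)/c\}H+O(t),
\end{aligned}$$

with nonrandom bounds on the remainders. We have $EH=ct$. Since $(U,X)$ has density $\Gamma'ef_X$ on $\mathcal U_0\times\chi_0$, we also have $E[J(u,X)H]=t\Gamma'(u)+o(t)$. As $t\downarrow0$, it follows that

$$E\{\delta^*(u+t)-\delta^*(u)\}^2-E\{\delta(u+t)-\delta(u)\}^2=t\,\Gamma'(u)^2/c+o(t).$$

Finally, $\Gamma'(u)\neq0$ for some $u\in(0,1)$, because $\Gamma(1)-\Gamma(0)=1$. $\square$

## 7. Appendix: Proofs of the main results

All $O_P$ and $o_P$ terms are uniform in their free arguments, with $u\in\mathcal U_0$ and $x\in\chi_0$ unless stated otherwise. The letter $C$ denotes constants. Set

$$r_n=\Big(\frac{\log n}{nh_x^d}\Big)^{1/2},\qquad \rho_n=\frac{r_n}{\min(h_x,h_u)}.$$

Assumption (A6) says exactly that $h_x^k$, $h_u^k$ and $\rho_n^2$ are $o(n^{-1/2})$. By Taylor's formula and (A5), smoothing a $C^l$ function with bandwidth $h$ changes it locally uniformly by $O(h^l)$, for $l\le k$.

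Fix a compact interval $I$ in the interior of $\mathcal U$ that contains a neighborhood of $\mathcal U_0$ and on which (A7) still holds. Define the average of independent terms

$$\widetilde p(t,x)=\mathbb P_n\big[1_{\{U\le t\}}\mathbf K_{h_x}(X-x)\big].$$

The value $t=\bar u$ covers the density estimator, since $\widetilde p(\bar u,\cdot)=\widehat f_X$ and $p(\bar u,\cdot)=f_X$.

We use two standard results.

*Bernstein's inequality.* If $|\xi|\le A$ and $P\xi^2\le V$, then for $t>0$,
$$\Pr\{|(\mathbb P_n-P)\xi|>t\}\le2\exp\{-nt^2/(2V+2At)\}.$$

*Bracketing central limit theorem* (a special case of van der Vaart, 1998, Theorem 19.28). Let $f_{n,\theta}$ be uniformly bounded measurable functions, indexed by $\theta$ in a compact Euclidean set, with $P(f_{n,\theta}-f_{n,\theta'})^2\le C|\theta-\theta'|$. Suppose that their covariances converge, and that their $\epsilon$-bracketing numbers in $L_2(P)$ are bounded by a polynomial in $1/\epsilon$ that does not depend on $n$. Then $\sqrt n(\mathbb P_n-P)f_{n,\theta}$ converges weakly to a tight centered Gaussian process with the limiting covariance. By the bound on the increments, this process has continuous paths (van der Vaart and Wellner, 1996, Example 1.5.10).

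### 7.1. Four lemmas

Call a measurable function $g$ on $\mathcal U_0\times\mathbb R^d$ *regular* if $|g|\le C$ and $|g(u,x)-g(u',x)|\le C|u-u'|$. Write

$$G_n[g](u,t)=(\mathbb P_n-P)\big[g(u,X)1_{\{U\le t\}}\big],\qquad (u,t)\in\mathcal U_0\times\mathcal U.$$

**Lemma 7.1.** *(i) If $g$ is regular, then $\sqrt n\,G_n[g]$ converges weakly to a process with continuous paths. In particular, $G_n[g]=O_P(n^{-1/2})$, and changing its arguments by $o_P(1)$ changes it by $o_P(n^{-1/2})$.*

*(ii) If the $g_n$ are regular with a common constant, and $g_n(u,X)\to0$ almost surely for each $u$, then $G_n[g_n]=o_P(n^{-1/2})$.*

*Proof.* Let $0<\epsilon\le1$. As $(u,t)$ ranges over a square of side $\epsilon^2$, the function $g(u,X)1_{\{U\le t\}}$ varies by at most $C\epsilon^2+C1_{\{t_0\le U\le t_0+\epsilon^2\}}$ for some $t_0$. This bound has $L_2(P)$-norm $O(\epsilon)$. We obtain both the condition on the increments and a cover by $O(\epsilon^{-4})$ brackets, with constants depending only on that of $g$. The covariances do not depend on $n$ in (i), and tend to zero by dominated convergence in (ii). The bracketing central limit theorem gives both claims. $\square$

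The next lemma describes the ranks. Let $\sigma_n(w)=\max\{U_i:\widehat U_i\le w\}$.

**Lemma 7.2.** *Uniformly in $y\in\mathcal Y$,*

$$\widehat T(y)=T(y)+\mathbb P_n\zeta(T(y))+o_P(n^{-1/2}). \tag{7.1}$$

*With probability tending to one, for all $u\in\mathcal U_0$ and all $x$,*

$$\widehat p(u,x)=\int K(z)\,\widetilde p\big(\sigma_n(u-h_uz),x\big)\,dz. \tag{7.2}$$

*Uniformly in $u\in\mathcal U_0$ and $|z|\le1$,*

$$\sigma_n(u-h_uz)=u-h_uz-\mathbb P_n\zeta(u)+o_P(n^{-1/2}). \tag{7.3}$$

*Proof.* By Lemma 7.1(i) with $g=1$, the process $\sqrt n\,\mathbb P_n\zeta$ is bounded in probability and asymptotically equicontinuous on $\mathcal U$. The definitions give $\widehat T(y)-T(y)=(c/\hat c)\,\mathbb P_n\zeta(T(y))$, which proves (7.1).

The $\widehat U_i$ are ordered like the $U_i$. They form a grid of mesh $1/(n\hat c)$ whose endpoints converge to those of $\mathcal U$. So, with probability tending to one, $\sigma_n(w)$ is defined for all $w\in I$, and $\widehat U_i\le w$ is equivalent to $U_i\le\sigma_n(w)$. Now (7.2) follows from

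$$\mathcal K\Big(\frac{u-\widehat U_i}{h_u}\Big)=\int K(z)1_{\{\widehat U_i\le u-h_uz\}}\,dz.$$

The observation with $U_i=\sigma_n(w)$ satisfies $|\widehat U_i-w|\le1/(n\hat c)$. Applying (7.1) to it gives

$$\sigma_n(w)=w-\mathbb P_n\zeta(\sigma_n(w))+o_P(n^{-1/2}).$$

For $w=u-h_uz$, this shows first that $\sigma_n(w)-u=o_P(1)$, and then (7.3) by equicontinuity. $\square$

**Lemma 7.3.** *The differences $\widehat f_X-f_X$, $\widehat\varphi-\varphi$, $\widehat\varphi_u-\varphi_u$ and $\widehat\varphi_1-\varphi_1$ are $O_P(\rho_n)$.*

*Proof.* We first show the usual kernel bound

$$h_x^j\,\partial_1^j(\widetilde p-p)(t,x)=O_P(r_n),\qquad j=0,1,\quad t\in I\cup\{\bar u\}. \tag{7.4}$$

The mean of the left side is $O(h_x^k)$. Its centered part is $(\mathbb P_n-P)\xi_{t,x}$, where $\xi_{t,x}=1_{\{U\le t\}}h_x^j\partial_1^j\mathbf K_{h_x}(X-x)$.

Cover $\mathcal U\times\chi_0$ by $O(n^{d+1})$ cubes of side $1/n$. For each cube, let $\xi$ be the value of $\xi_{t,x}$ at one point, and let $\omega$ be its oscillation over the cube. On that cube,

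$$|(\mathbb P_n-P)\xi_{t,x}|\le|(\mathbb P_n-P)\xi|+|(\mathbb P_n-P)\omega|+2P\omega.$$

The function $h_x^d\xi_{t,x}$ is a product of $d+1$ translated functions of one variable, whose suprema and total variations do not depend on $n$. The oscillation of each factor over $[y,y+1/n]$ has integral $O(1/n)$ in $y$. Since $U$ is uniform and $f_X$ is bounded near $\chi_0$, we get $P\omega=O(h_x^{-d}/n)=o(r_n)$.

Both $\xi$ and $\omega$ are bounded by $Ch_x^{-d}$ and have bounded first absolute moments, so their second moments are $O(h_x^{-d})$. By Bernstein's inequality, each of the two centered averages exceeds $Mr_n$ in absolute value with probability at most $2n^{-M^2/C}$, for fixed $M$ and large $n$. A union bound with $M$ large proves (7.4).

Now let $R(w,x)=\widetilde p(\sigma_n(w),x)-p(w,x)$, for $w$ within $h_u$ of $\mathcal U_0$. By (7.3), $\sigma_n(w)-w=O_P(n^{-1/2})$. As $p$ and $\partial_1p$ are Lipschitz in $w$, (7.4) gives $R=O_P(r_n)$ and $\partial_1R=O_P(r_n/h_x)$.

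By (7.2), $\widehat p$ is the convolution of $p+R$ with $h_u^{-1}K(\cdot/h_u)$ in the first variable. For $p$, this changes the function and its first derivatives by $O(h_u^{k-1})=O(\rho_n)$. For $R$, we put the $u$-derivative on the kernel, which costs a factor $O(1/h_u)$. Thus $\widehat p-p$ and its derivatives in $u$ and $x_1$ are $O_P(\rho_n)$. The same holds for $\widehat f_X-f_X$, by (7.4) at $t=\bar u$. The quotient rule and (A8) complete the proof. $\square$

The last lemma expands weighted averages of the normalized error

$$W_n(u,x)=\frac{\widehat\varphi(u,x)-\varphi(u,x)}{e(u,x)}.$$

**Lemma 7.4.** *If $a$ is bounded, measurable and zero outside $\chi_0$, then*

$$\int a(x)W_n(u,x)\,dx=\mathbb P_n[a(X)W(u)]-\Gamma'(u)\,\mathbb P_n\zeta(u)\int a(x)\,dx+o_P(n^{-1/2}).$$

*Proof.* For any regular $g$ that vanishes for $x\notin\chi_0$, we have

$$\int g(u,x)(\widetilde p-p)(t,x)\,dx=G_n[g](u,t)+o_P(n^{-1/2}),\qquad t\in I\cup\{\bar u\}. \tag{7.5}$$

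Indeed, the left side has mean $O(h_x^k)$, and its centered part is $G_n[g*\mathbf K_{h_x}](u,t)$, with convolution in $x$. The functions $g*\mathbf K_{h_x}-g$ are regular with a common constant. For each $u$, they tend to zero at almost every $x$, by Lebesgue's differentiation theorem. So Lemma 7.1(ii) gives (7.5).

Take $g=a/(ef_X)$. Then $g$ and $g\varphi$ are regular, and by Lemma 7.3,

$$aW_n=aW_n\frac{\widehat f_X}{f_X}+O_P(\rho_n^2)=g\,(\widehat p-p)-g\varphi\,(\widehat f_X-f_X)+o_P(n^{-1/2}).$$

Integrate over $x$, insert (7.2), and apply (7.5) to both terms. With $t_z=\sigma_n(u-h_uz)$, we obtain

$$\begin{aligned}
\int aW_n\,dx={}&\int K(z)\,G_n[g](u,t_z)\,dz-G_n[g\varphi](u,\bar u)\\
&+\int g(u,x)\Big\{\int K(z)p(t_z,x)\,dz-p(u,x)\Big\}dx+o_P(n^{-1/2}).
\end{aligned}$$

Since $t_z-u=o_P(1)$, Lemma 7.1(i) lets us replace $t_z$ by $u$ in the first line. Its right side becomes

$$G_n[g](u,u)-G_n[g\varphi](u,\bar u)=\mathbb P_n[a(X)W(u)]. \tag{7.6}$$

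For the second line, (7.3), the bias bound $O(h_u^k)$ and Taylor's formula give

$$\begin{aligned}
\int K(z)p(t_z,x)\,dz&=p\big(u-\mathbb P_n\zeta(u),x\big)+o_P(n^{-1/2})\\
&=p(u,x)-\partial_up(u,x)\,\mathbb P_n\zeta(u)+o_P(n^{-1/2}).
\end{aligned}$$

It remains to note that $g\,\partial_up=a\varphi_u/e=a\Gamma'$ by (3.1). $\square$

### 7.2. Proofs of the theorems and the corollary

**Proof of Theorem 5.1.** Since $\widehat\varphi=\varphi+eW_n$, the identities (3.3) give $D\widehat\varphi=e\,DW_n$. By Lemma 7.3 and (A8), $DW_n=O_P(\rho_n)$ and

$$\frac{\widehat\varphi_u}{\widehat\varphi_1}-s=\frac{D\widehat\varphi}{\widehat\varphi_1}=\kappa\,\frac{\varphi_1}{\widehat\varphi_1}\,DW_n=\kappa\,DW_n+O_P(\rho_n^2).$$

Let $A_n(u,x)=\int_0^uDW_n(w,x)\,dw$, which is $O_P(\rho_n)$. By (3.2), $\widehat S=\kappa(\Gamma+A_n)+O_P(\rho_n^2)$. As $\Gamma(1)=1$, it follows that

$$\widehat\lambda(u,x)-\Gamma(u)=A_n(u,x)-\Gamma(u)A_n(1,x)+O_P(\rho_n^2). \tag{7.7}$$

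The function $v\kappa$ is continuous, has a bounded $x_1$-derivative in the interior of $\chi_0$, and vanishes elsewhere. It is therefore Lipschitz in $x_1$, with derivative $\dot v$ almost everywhere, and $\int\dot v=0$. Recall that $D=\partial_u-\Gamma'\kappa\,\partial_1$. Integration by parts in $x_1$, followed by Lemma 7.4 with $a=v$ and $a=\dot v$, gives

$$\begin{aligned}
\int v(x)A_n(u,x)\,dx&=\int v(x)\{W_n(u,x)-W_n(0,x)\}\,dx+\int_0^u\Gamma'(w)\int\dot v(x)W_n(w,x)\,dx\,dw\\
&=\mathbb P_n\psi(u)-\Gamma'(u)\,\mathbb P_n\zeta(u)+o_P(n^{-1/2}).
\end{aligned}$$

Here we used $\int v=1$, $\int\dot v=0$ and $\zeta(0)=0$. Now integrate (7.7) against $v$. Since $\zeta(1)=0$, we get $\widehat\Gamma_{LS}-\Gamma=\mathbb P_n\delta+o_P(n^{-1/2})$.

By (7.6), the process $\sqrt n\,\mathbb P_n\delta$ is a finite sum of images of processes $\sqrt n\,G_n[g]$ under bounded linear maps that preserve continuity. By Lemma 7.1(i), it is asymptotically tight and equicontinuous. Its finite-dimensional distributions converge by the ordinary central limit theorem, because $\delta$ is bounded and centered. $\square$

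**Proof of Theorem 5.2.** Put $\theta(u,x)=\{\widehat\lambda(u,x)-\widehat\Gamma_{LS}(u)\}/b$, so that $\int v\theta\,dx=0$. By (7.7) and $nb^4\to\infty$, its supremum norm satisfies $\|\theta\|=O_P(\rho_n/b)=o_P(1)$. In the variable $z=\{\widehat\Gamma_{LS}(u)-q\}/b$, the criterion is

$$Q_u(z)=\int v(x)\,\ell(z+\theta(u,x))\,dx.$$

Since $L'$ is bounded, $|Q_u(z)-\ell(z)|\le C\|\theta\|(1+|z|)$. Also $\ell(0)=0$, and by (A10), $\ell(z)/(1+|z|)$ is bounded below by a positive constant outside each neighborhood of $0$. Hence minimizers $\hat z$ exist with probability tending to one, and they are uniformly $o_P(1)$.

Since $L''$ is bounded, $|\ell'(z)-4L'(0)z|\le Cz^2$. Together with $\int v\theta\,dx=0$, this gives

$$0=Q_u'(\hat z)=4L'(0)\hat z+O(\hat z^2+\|\theta\|^2).$$

Thus $\hat z=O_P(\rho_n^2/b^2)$, and $\widehat\Gamma_{LS}(u)-\widehat\Gamma_{LAD,b}(u)=b\hat z=O_P(\rho_n^2/b)$. This is $o_P(n^{-1/2})$ by the last condition in (A10). $\square$

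**Proof of Corollary 5.1.** By continuity, the assumptions still hold on a slightly larger interval than $\mathcal U_0$. With probability tending to one, this interval contains $\widehat T(y)$ for all $y\in T^{-1}(\mathcal U_0)$. The two theorems and the asymptotic equicontinuity of $\sqrt n\,\mathbb P_n\delta$ give

$$\widehat\Gamma(\widehat T(y))-\Gamma(\widehat T(y))=\mathbb P_n\delta(T(y))+o_P(n^{-1/2}).$$

By (7.1) and (A2),

$$\Gamma(\widehat T(y))-\Lambda(y)=\Gamma'(T(y))\,\mathbb P_n\zeta(T(y))+o_P(n^{-1/2}).$$

The sum is $\mathbb P_n\phi(y)+o_P(n^{-1/2})$, and weak convergence follows as in the proof of Theorem 5.1. $\square$
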